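# FrontierSampler: Choosing the Window in Texture Synthesis by Nonparametric Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the choice of window in the Efros–Leung method, which grows a texture pixel by pixel by copying from the best-matching locations of a sample image. Levina and Bickel (2006) left this choice as an open problem. We resolve it for finite-valued Markov random fields with strong spatial mixing, measuring the error on the whole output, however large. With $N$ sample pixels, $k$ neighbours and window weights $a_u$, and under mild side conditions, the method is consistent for all such fields if and only if $\sum_u a_u^2=o(\log(N/k))$. A window can predict real pixels with vanishing error and still fill almost the whole output with noise. Finally, a data-driven window, used by a method we call FrontierSampler, attains a polynomial rate. On some fields, no conventional square window does so.

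## 1 Introduction

Texture synthesis produces a large image that resembles a given sample, called the exemplar. It is used to cover surfaces in computer graphics and to fill holes in photographs. Statistically, the task is to learn a generative model of a random field from one realization. Many methods exist, ranging from maximum entropy models to direct copying (e.g., Raad et al., 2018; De Bortoli et al., 2021).

The method of Efros and Leung (1999) is among the most influential. To generate a pixel, it takes the already generated pixels in a window around it, finds similar windows in the exemplar, and copies the centre of one of them at random.

Its results depend strongly on the window. A small window loses structure, while a large one may have no good match. Efros and Leung also observed that the method sometimes slips and starts "growing garbage". The analysis is difficult because the method's queries are its own earlier outputs.

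The closest theoretical work is by Levina and Bickel (2006), who formulated the method as a bootstrap for continuous-valued random fields. Their consistency theorems concern a fixed window and a patch at a fixed position, and they state automatic determination of the window size as an open problem. For sequences, the context can be chosen by variable-length Markov models (Bühlmann and Wyner, 1999). For fields, Csiszár and Talata (2006) estimate the Markov neighbourhood consistently. However, this neighbourhood is not the right window, because part of it has not yet been generated when it is needed.

We treat the window problem for finite-valued Markov random fields with strong spatial mixing. Our results are the following.

- **Which windows work.** We give a necessary and sufficient condition on the window weights for consistency over this class (Theorem 1). It involves the sum of the *squared* weights.
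- **Why garbage grows.** We construct a field and a window for which prediction on real data is asymptotically exact, yet almost all of the output is noise (Theorem 2).
- **How to choose the window.** FrontierSampler selects the length and depth of the window from the data. Its error is polynomially small in $N$, and nearly $N^{-1/2}$ for large outputs from Markov meshes of unknown order (Theorem 3). There is a field on which every conventional square window has error at least $\exp(-C\sqrt{\log N})$ (Theorem 4).

Section 2 presents the methods and Section 3 the theory. Section 4 discusses limitations, and the appendices contain the proofs.

## 2 Proposed Approach

Section 2.1 fixes the notation and the error measure. Section 2.2 recalls resampling with a preset window, and Section 2.3 defines FrontierSampler.

### 2.1 Setting

Let $A$ be a finite set of pixel values, and let $X\in A^{\mathbb Z^2}$ be a stationary random field with law $\mu$. The exemplar is the restriction of $X$ to a square $T$ of $N$ sites together with a margin of width $N^{1/5}$. Write $X^t=(X_{t+u})_u$ for the field seen from $t\in T$.

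For a finite set $S\not\ni0$, let $\mu(x_S)$ be the probability that $X_S=x_S$, and let $\mu(\cdot\mid x_S)$ be the law of $X_0$ given this event. We use the maximum norm both for sites, $|u|$, and for probability vectors, $\|p\|$.

An output $Y$ on $\Lambda_m=\{1,\dots,m\}^2$ is generated row by row. Write $u\prec0$ if $u_2<0$, or if $u_2=0$ and $u_1<0$. When site $v$ is reached, the filled offsets and their values are
$$F=\{u\prec0: v+u\in\Lambda_m\},\qquad x_u=Y_{v+u}\quad(u\in F).$$
We call $x_F$ the *context*. An exact sampler would draw $Y_v$ from $\mu(\cdot\mid x_F)$.

The error is Ornstein's distance
$$d_m=\min\ \mathbb E\Big[\frac1{m^2}\#\{v\in\Lambda_m:Y_v\ne X'_v\}\Big].$$
The minimum is over couplings of $Y$, conditionally on the exemplar, with a fresh field $X'\sim\mu$. Thus $d_m$ is the fraction of pixels that must be repainted to obtain a true sample. A method is *consistent* if $\sup_m d_m\to0$ in probability as $N\to\infty$.

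### 2.2 Issue with Resampling on a Preset Window

Let $W_w=\{u\prec0:|u|\le w\}$, where $w\ge1$. It has $2w(w+1)$ sites. Choose weights $a_u\in[0,1]$ that vanish outside $W_w$, and a dissimilarity $\rho:A^2\to[0,\infty)$ that vanishes exactly on the diagonal. The distance from the context to a configuration $y$ is
$$\Delta(y)=\sum_{u\in F}a_u\,\rho(x_u,y_u).$$
Let $r$ be the $k$-th smallest of the values $\Delta(X^t)$, $t\in T$. *Nearest-neighbour resampling* draws $t$ uniformly from $\{t\in T:\Delta(X^t)\le r\}$ and sets $Y_v=X_t$. This is the rectangular scheme of Levina and Bickel (2006), with the acceptance threshold set by $k$.

We call the window *flat* if $a_u=1$ on $W_w$. We call it *conventional* if the weights on $W_w$ are bounded below by a positive constant independent of $N$. Gaussian weights with width proportional to $w$ are conventional.

The issue is that all pixels in the window compete for the same limited supply of matches. A neighbour may agree with many distant pixels while disagreeing with the adjacent ones, which matter most.

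### 2.3 FrontierSampler

The candidate windows are bands of radius $w$ and depth $h$ along the edge of the filled region:
$$F_{w,h}=\{u\in F:\ |u|\le w,\ \operatorname{dist}(u,\mathbb Z^2\setminus F)\le h\},\qquad \mathcal S=\{F_{w,h}:0\le w,h\le\log N\}.$$
They include the square windows $F_{w,w}=F\cap W_w$ and the empty window. Conditioning on such a band was used by Marcus and Pavlov (2013) to compute the entropy of a known field.

For a window $S$, let $n(S)$ be the number of $t\in T$ with $X^t_S=x_S$. Let $\hat p_S$ be the empirical law of $X_t$ over these exact matches. Put
$$e(S)=\min\{1,\lambda/\sqrt{n(S)}\},\qquad \lambda=\log^3N.$$
If $n(S)=0$, set $\hat p_S=\hat p_\emptyset$ and $e(S)=1$.

> **Algorithm 1: FrontierSampler**
>
> **Input:** the exemplar and the output size $m$.
>
> For each $v\in\Lambda_m$, row by row:
> 1. For each $S\in\mathcal S$, compute
> $$\operatorname{score}(S)=e(S)+\max_{S'\in\mathcal S}\big(\|\hat p_S-\hat p_{S\cup S'}\|-e(S\cup S')\big)_+ .$$
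> 2. Let $\hat S$ minimize the score, and draw $Y_v$ from $\hat p_{\hat S}$.
>
> **Output:** the image $Y$.

The score follows the comparison principle of Goldenshluger and Lepski (2011). It penalizes a window that has few matches, or whose prediction changes significantly when the window is enlarged. No parameter of $\mu$ is used.

## 3 Theory

We first determine when a preset window works, and then compare preset windows with the selected one.

### 3.1 Assumptions

For a finite set $V$, let $\mu_V^z$ be the conditional law of $X_V$ given the values $z$ outside $V$.

**Assumption 1.** *The law $\mu$ is a stationary Gibbs measure for a translation-invariant, real-valued potential of finite range $R$.*

Thus $\mu_V^z$ depends only on the values of $z$ within distance $R$ of $V$. Moreover, all single-pixel conditional probabilities are at least some $\kappa>0$.

**Assumption 2.** *There are $C_0,c_0>0$ such that, for all finite $U\subset V$, all $y_U$, and all $z,z'$ that differ only at one site $s\notin V$,*
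$$\left|\frac{\mu_V^z(y_U)}{\mu_V^{z'}(y_U)}-1\right|\le C_0e^{-c_0\operatorname{dist}(s,U)}.$$

This is strong spatial mixing in the sense of Dobrushin and Shlosman (1987). It holds, for example, under Dobrushin's uniqueness condition. We call $\mu$ a *Markov mesh of order $w_0$* if the law of $X_0$ given $(X_u)_{u\prec0}$ depends only on $X_{W_{w_0}}$. Assumptions 1 and 2 do not imply this property.

The last assumption concerns preset windows only. Its lower bound on $k$ lets the neighbours average out sampling noise even though they overlap.

**Assumption 3.** *The weights $a_u$, the radius $w$ and the number $k$ are deterministic functions of $N$, with $(w+\log N)^5\le k=o(N)$.*

Throughout, we write
$$D=\sum_ua_u^2,\qquad L=\log(N/k).$$

### 3.2 Consistent and Inconsistent Windows

The first theorem is proved in Appendix A.

**Theorem 1.** *Suppose that Assumption 3 holds and that $\liminf_N a_u>0$ for each $u\prec0$. The following are equivalent.*

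*(a) Nearest-neighbour resampling is consistent for every finite $A$, every dissimilarity $\rho$, and every field satisfying Assumptions 1 and 2.*

*(b) $D=o(L)$.*

**Conventional windows.** A conventional window with $w\to\infty$ works for the whole class exactly when $w=o(\sqrt{\log(N/k)})$.

**Decaying weights.** Fixed positive, square-summable weights may be truncated at any radius $w\to\infty$ allowed by Assumption 3. For instance, take $a_u=|u|^{-\gamma}$ with $\gamma\ge0$, $w\asymp N^{1/10}$ and $k\asymp N^{2/3}$. Then (a) holds exactly when $\gamma>1$. For $1<\gamma\le2$, distant pixels carry almost all of the total weight, yet the neighbours still match the nearby pixels.

For a particular field, one might hope to accept any window that predicts held-out pixels accurately. The next theorem, proved in Appendix B, shows that this is unsafe.

**Theorem 2.** *Let $0<\varepsilon<1$ and $(2\log N)^5\le k=o(N)$. There exist*

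- *a Markov mesh of order one that satisfies Assumptions 1 and 2, with entropy $H$ per pixel,*
- *a dissimilarity $\rho$, and a set of "noisy" pixel values of probability at most $\varepsilon$,*
- *flat windows with $w\to\infty$ and $H|W_w|\le\varepsilon L$ for large $N$,*

*such that the following hold with probability tending to one over the exemplar.*

*(a) On a context taken from a fresh field $X'\sim\mu$, the resampling law $\hat p$ satisfies*
$$\mathbb E_{X'}\big\|\hat p(\cdot\mid X'_{W_w})-\mu(\cdot\mid (X'_u)_{u\prec0})\big\|=o(1).$$

*(b) For every $m\ge N^\varepsilon$, the expected fraction of noisy pixels in the output is at least $1-\varepsilon$. In particular, $d_m\ge1-2\varepsilon$.*

**Growing garbage.** Levina and Bickel (2006) attribute garbage to occasional contexts without good matches. Theorem 2 shows that such rare contexts can take over an output much smaller than the exemplar. In the construction, the neighbours of a noisy context tend to contain a rare value that is moderately close to many others, a *hub* in the sense of Radovanović et al. (2010). The hub is usually followed by noise, so the noise spreads.

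### 3.3 Error Bounds and Convergence Rates

The remaining theorems are proved in Appendices C and D.

**Theorem 3.** *Under Assumptions 1 and 2, there are $C,\alpha>0$, depending only on $\mu$, such that for large $N$ FrontierSampler satisfies*
$$\sup_m d_m\le CN^{-\alpha}$$
*with probability at least $1-1/N$. If $\mu$ is also a Markov mesh, of any order, then on the same event*
$$d_m\le C\Big(\frac{\log^3N}{\sqrt N}+\frac1{\sqrt m}\Big)\qquad\text{for all }m.$$

**Theorem 4.** *Let $\rho(b,b')=\mathbf 1\{b\ne b'\}$. There is a field satisfying Assumptions 1 and 2 with $R=1$ on which nearest-neighbour resampling behaves as follows.*

*(a) For every exemplar, every $k$ and all weights supported on $W_w$, we have $\sup_md_m\ge e^{-Cw}$, where $C$ is an absolute constant.*

*(b) For every sequence of conventional windows satisfying Assumption 3, there is $C$ such that $\sup_md_m\ge\exp(-C\sqrt{\log N})$ with probability tending to one.*

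**Adaptivity.** For Markov meshes and $m\ge N$, the rate in Theorem 3 is optimal up to the logarithmic factor. Indeed, for independent Bernoulli pixels, $d_m$ is at least the error in the success probability, whose minimax order is $N^{-1/2}$.

**Implication for the window shape.** By Theorem 4(a), covering the Markov neighbourhood is not enough, and a polynomial rate requires a radius of order at least $\log N$. A square of that radius contains too many pixels to be matched. A band of bounded depth contains only $O(\log N)$ pixels.

## 4 Conclusion and Discussion

We characterized the consistent preset windows for nearest-neighbour texture synthesis. We showed that accurate one-step prediction does not prevent garbage. We also gave an automatic window with a polynomial rate, which conventional windows cannot attain in general.

The results have several limitations. (i) Pixel values are finite and the fields are strongly mixing, so continuous values and phase coexistence are not covered. (ii) We use row-by-row order and a threshold set by $k$, whereas the original implementation uses spiral order and a threshold relative to the best match. (iii) Assumption 3 excludes very small $k$. (iv) The exponent $\alpha$ depends on the field and is not claimed to be optimal.

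## Appendix A. Proof of Theorem 1

In the appendices, $N$ is large and $y$ denotes a configuration with law $\mu$. The constants $C,c>0$ may change from line to line and may depend on $\mu$ and $\rho$. All $o(1)$ terms are uniform over sites and contexts.

*Proof.* Suppose that $D=o(L)$. By Section A.2, with probability at least $1-1/N$, the resampling law at every context is within $o(1)$ of $\mu(y_0\in\cdot\mid\Delta\le r)$. The latter is the average of $\mu(\cdot\mid y_S)$ given $\Delta\le r$, where $S=F\cap W_w$.

Fix $g$. Eventually $w\ge g$ and the weights on $W_g$ are bounded below. By Lemma 4, given $\Delta\le r$, we have $y=x$ on $F\cap W_g$ with probability $1-o(1)$. Lemma 2 then shows that the resampling law is within $Ce^{-cg}+o(1)$ of $\mu(\cdot\mid x_F)$. By Lemma 1,
$$\sup_md_m\le Ce^{-cg}+o(1).$$
Since $g$ is arbitrary, (a) follows.

If (b) fails, then $D\ge c_1L$ along a subsequence for some $c_1>0$. Lemma 5 shows that (a) fails. ∎

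### A.1 From Pixels to Images

Let $y^{u,b}$ be $y$ with its value at $u$ replaced by $b$. Put $\nabla_uf(y)=\max_{b,b'}|f(y^{u,b})-f(y^{u,b'})|$. Conditioning on the pixels other than $u$ gives, for $f\ge0$,
$$\mathbb E\max_bf(y^{u,b})\le\kappa^{-1}\mathbb Ef(y).\tag{1}$$

We use the logarithmic Sobolev inequality of Stroock and Zegarliński (1992). Under Assumptions 1 and 2, every function $f$ of finitely many pixels satisfies
$$\operatorname{Ent}(f^2):=\mathbb E\Big[f^2\log\frac{f^2}{\mathbb Ef^2}\Big]\le C\sum_u\mathbb E(\nabla_uf)^2.\tag{2}$$

The next lemma is the transportation argument of Marton (1996) and Bobkov and Götze (1999).

**Lemma 1.** *Suppose that at each site $v$, for every context, the sampling law is within $\delta_v$ of $\mu(\cdot\mid x_F)$. Then $d_m\le C(m^{-2}\sum_v\delta_v^2)^{1/2}$.*

*Proof.* Let $\nu$ be the law of the output. Bounding each conditional relative entropy by the $\chi^2$ divergence, the chain rule gives
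$$\mathrm{KL}(\nu\|\mu_{\Lambda_m})\le|A|\kappa^{-1}\sum_v\delta_v^2.$$
Let $f$ be 1-Lipschitz for the Hamming distance on $A^{\Lambda_m}$, and let $t>0$. Then $(\nabla_ue^{tf/2})^2\le t^2\max_be^{tf(y^{u,b})}$. By (1) and (2),
$$\operatorname{Ent}(e^{tf})\le Ct^2m^2\,\mathbb Ee^{tf}.$$
This says that $t^{-1}\log\mathbb Ee^{tf}$ has derivative at most $Cm^2$. Hence $\log\mathbb Ee^{t(f-\mathbb Ef)}\le Ct^2m^2$. The variational formula for relative entropy gives
$$\mathbb E_\nu f-\mathbb E_\mu f\le \mathrm{KL}(\nu\|\mu_{\Lambda_m})/t+Ctm^2.$$
Optimize over $t$, apply Kantorovich duality, and divide by $m^2$. ∎

**Lemma 2.** *If $F_{g,R}\subset S\subset F$ and $y=x$ on $F_{g,R}$, then $\|\mu(\cdot\mid y_S)-\mu(\cdot\mid x_F)\|\le Ce^{-cg}$.*

*Proof.* Let $V=[-g,g]^2\setminus F$. Both laws are averages of the marginal of $\mu_V^z$ at $0$, over configurations $z$ that equal $x$ on $F_{g,R}$. Every other site on which $\mu_V^z$ depends lies outside $[-g,g]^2$, and there are at most $C(g+1)$ such sites. Change them one at a time and apply Assumption 2. ∎

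### A.2 Variance Bound

We control the empirical law of the neighbours' values for all queries at once, by a union bound over balls. For independent data, this technique was used by Kpotufe (2011) for regression and by Pashmchi et al. (2025) for conditional distributions. Here the windows overlap, so we first separate them.

**Lemma 3.** *Let $1\le w\le N^{1/5}$. Let $\mathcal B$ be a deterministic family of at most $e^{Cw^2}$ events determined by the pixels in $[-w,w]^2$, and put $n(B)=\#\{t\in T:X^t\in B\}$. There is $\Gamma\le C'(w+\log N)^4$ such that, with probability at least $1-1/N$,*
$$|n(B)-N\mu(B)|\le\sqrt{\Gamma N\mu(B)}+\Gamma\qquad\text{for all }B\in\mathcal B.$$

*Proof.* Let $U=[-w,w]^2$ and $V=[-w-g,w+g]^2$, where the integer $g$ is a sufficiently large multiple of $\lceil\log N\rceil$. Apply Assumption 2 to each of the $O(w+g)$ boundary sites of $V$. This gives $\mu_V^z(y_U)\le e^{1/N}\mu(y_U)$ for all $z$ and $y_U$.

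Split $T$ into $\ell^2$ residue classes modulo $\ell=2w+g+1$. By the chain rule, the joint law of the windows in one class is at most $e$ times the product of their marginals. For a class of size $N_j$, Bernstein's inequality therefore bounds the deviation of its count by $\sqrt{2N_j\mu(B)s}+s$, except with probability $2e^{1-s}$.

Take $s=\log(2eN\ell^2|\mathcal B|)$ and a union bound. Summing over the classes with the Cauchy–Schwarz inequality proves the claim with $\Gamma=2\ell^2s$. ∎

We use two consequences. If $\max\{n(B),N\mu(B)\}/\Gamma\to\infty$, then $n(B)/(N\mu(B))\to1$. If $\mathcal B$ also contains the events $B\cap\{y_0=b\}$, then in the same regime
$$\max_b\Big|\frac{n(B\cap\{y_0=b\})}{n(B)}-\mu(y_0=b\mid B)\Big|\le C\sqrt{\Gamma/n(B)}.\tag{3}$$

For nearest-neighbour resampling, let $\mathcal B$ contain the sublevel sets of $\Delta$ for all contexts, and their intersections with the events $\{y_0=b\}$. There are at most $(|A|+1)^{|W_w|}$ functions $\Delta$, each with at most $|A|^{|W_w|}$ values, so Lemma 3 applies.

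Assumption 3 gives $k/\Gamma\to\infty$. By definition of $r$, we have $n(\{\Delta<r\})<k\le n(\{\Delta\le r\})$. Hence, with probability at least $1-1/N$, every context and its resampling law $\hat p$ satisfy
$$\mu(\Delta<r)\le 2e^{-L},\qquad \mu(\Delta\le r)\ge\tfrac12e^{-L},\qquad \|\hat p-\mu(y_0\in\cdot\mid\Delta\le r)\|=o(1).\tag{4}$$
In these probabilities, $r$ is held fixed and only $y$ is random.

### A.3 Bias Bound

A logarithmic Sobolev inequality forces small sets to expand quickly. Consequently, most of a small ball lies near its boundary. The next lemma turns this into agreement at individual pixels.

**Lemma 4.** *If $r\ge0$ and $\mu(\Delta<r)\le2e^{-L}$, then for every $u\in F$ with $a_u>0$,*
$$\mu(y_u\ne x_u\mid\Delta\le r)\le\frac{CD}{a_u^2L}.$$

*Proof.* Put $s=a_u\min_{b\ne b'}\rho(b,b')$ and $f=\min\{1,(r-\Delta)_+/s\}$. The function $f$ vanishes outside $\{\Delta<r\}$ and equals one on $\{\Delta\le r-s\}$. By Jensen's inequality,
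$$\operatorname{Ent}(f^2)\ge(L-\log2)\,\mathbb Ef^2\ge(L-\log2)\,\mu(\Delta\le r-s).$$
For every site $u'$,
$$\nabla_{u'}f(y)\le C\frac{a_{u'}}{a_u}\max_b\mathbf 1\{\Delta(y^{u',b})\le r\}.$$
Thus (1) and (2) give $\operatorname{Ent}(f^2)\le CDa_u^{-2}\mu(\Delta\le r)$.

Correcting a mismatch at $u$ lowers $\Delta$ by at least $s$. By (1),
$$\mu(\Delta\le r,\ y_u\ne x_u)\le\kappa^{-1}\mu(\Delta\le r-s).$$
Combining these bounds proves the lemma. ∎

### A.4 Lower Bound

For $q>544$, define a field $\mu_q$ with pixels $(Z_v,\sigma_v,\tau_v)\in\{1,\dots,q\}\times\{\pm1\}^2$ as follows.

- Each row of $Z$ is a stationary Markov chain. It copies its previous value with probability $1/q$, and otherwise draws a uniform value.
- Each row of $\sigma$ is a stationary Markov chain that flips with probability $0.45$.
- The value $\tau_v$ is $\sigma_{v+(0,1)}$, flipped with probability $0.45$.

All these chains and flips are independent.

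This is a Gibbs measure with nearest-neighbour interactions. The transition probabilities of $Z$ lie in $[1/(2q),2/q]$, so all single-pixel conditional probabilities lie in $[\kappa,8/q]$. The total Dobrushin influence on a pixel is at most $64/q+0.4<1$. Hence Assumptions 1 and 2 hold. We take $\rho(b,b')=\mathbf 1\{b\ne b'\}$.

**Lemma 5.** *For every $c_1>0$ there are $q$ and $c>0$ such that, for the field $\mu_q$ and all large $N$ with $D\ge c_1L$, the event (4) implies $\sup_md_m\ge c$.*

*Proof.* Fix a context with $W_w\subset F$. We first prove
$$\mu(\Delta\le r-1)\ge c\,\mu(\Delta\le r).\tag{5}$$

One of the two checkerboard classes of sites carries at least half of $D$. Since $a_u\le1$, it contains $M\ge c_1L/40$ disjoint groups, each with $\sum a_u^2\in[16,17]$. Condition on the other class. The indicators $\xi_u=\mathbf 1\{y_u=x_u\}$ in the groups become independent, with means $p_u\in[\kappa,8/q]$.

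Let $V_j=\sum a_u(\xi_u-p_u)$, summed over group $j$. Call the group *low* if $V_j\le1$ and *high* if $V_j\ge2$.

By Chebyshev's inequality, a group fails to be low with probability at most $136/q$. So fewer than half of the groups are low with probability at most $(544/q)^{M/2}$. Choose $q$ to make this at most $e^{-2L}$. By (4), this is at most $\mu(\Delta\le r)/2$.

To bound the probability of being high, replace $p_u$ by $p_u+a_u/2$ within a group. Under the new law, $V_j$ has mean at least $8$ and variance at most $17/4$. The group is then high with probability at least $1/2$. Under the original law, the likelihood ratio has second moment
$$\prod_u\Big(1+\frac{a_u^2}{4p_u(1-p_u)}\Big)\le e^{9/\kappa}.$$
By the Cauchy–Schwarz inequality, the original probability of being high is at least $c_2=e^{-9/\kappa}/4$.

Resampling group $j$ from its conditional law preserves $\mu$. If it turns a low group into a high one, it lowers $\Delta$ by at least one. Therefore
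$$\mu(\Delta\le r-1)\ge c_2\,\mu(\Delta\le r,\ j\text{ is low}).$$
Averaging over $j$ proves (5) with constant $c_2/4$.

Let $u_0=(-1,0)$, and let $z$ be the $Z$-component of $x_{u_0}$. Changing $y_{u_0}$ raises $\Delta$ by at most one. So (1) and (5) give $\mu(Z_{u_0}\ne z\mid\Delta\le r)\ge\kappa c_2/4$. By the Markov property of $Z$,
$$\mu(Z_0=z\mid\Delta\le r)=\frac{1-1/q}{q}+\frac1q\mu(Z_{u_0}=z\mid\Delta\le r)\le\mu(Z_0=Z_{u_0})-\frac{\kappa c_2}{4q}.$$

By (4), at every site with a full window, the output repeats its previous $Z$-value with a probability that is too small by a constant. The fraction of such sites tends to one as $m\to\infty$. Repainting one pixel affects at most two horizontal pairs, so $\liminf_md_m\ge c$. ∎

## Appendix B. Proof of Theorem 2

Choose $\eta\le\varepsilon/1000$ with $1/\eta$ an integer. Then choose an integer $K$, sufficiently large in terms of $\eta$. Put $M=\eta^{-8}$ and $Q=\eta^{-4K}$.

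A pixel is a pair $(J_v,G_v)\in\{0,\dots,M\}\times\{0,\dots,Q\}$. It is *noisy* if $G_v\ne0$. With $u_0=(-1,0)$, let the pairs $(J_{v+u_0},G_v)$, $v\in\mathbb Z^2$, be independent copies of the following pair $(J,G)$.

- With probability $\eta$, $J$ takes the hub value $0$. Otherwise it is uniform on $\{1,\dots,M\}$.
- Given $J$, the value $G$ is nonzero with probability $1-\eta$ if $J=0$, and with probability $\eta$ otherwise. When nonzero, it is uniform on $\{1,\dots,Q\}$.

The field is a Markov mesh of order one. Every value of $(J,G)$ has positive probability, and a boundary pixel has no influence beyond distance one. Hence Assumptions 1 and 2 hold. A pixel is noisy with probability $2\eta(1-\eta)\in[\eta,2\eta]$, and
$$H\le\log(M+1)+\log2+2\eta\log Q\le3\eta\log Q.$$

Let $d(j,j')$ be $0$ if $j=j'$, $1$ if exactly one of them is zero, and $2$ otherwise. Define
$$\rho\big((j,g),(j',g')\big)=d(j,j')+K\mathbf 1\{g\ne g'\}.$$
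Take the flat window with $w=\lceil10\sqrt{L/\log Q}\rceil$. Then Assumption 3 holds, and
$$n:=|W_w|=(200+o(1))\frac{L}{\log Q},\qquad nH\le(600\eta+o(1))L\le\varepsilon L.$$
We work on the event (4).

*Proof of (a).* The variable $-\log\mu(X'_{W_w})$ is a sum of $O(n)$ independent bounded terms, with total mean $nH+O(w)$. So $\mu(X'_{W_w})>2e^{-L}$ with probability $1-o(1)$. In that case (4) forces $r=0$. The resampling law is then within $o(1)$ of $\mu(\cdot\mid X'_{W_w})$, which is the law given the whole past. ∎

*Proof of (b).* By (4), every output pixel is noisy with conditional probability at least $\eta/2$. By Lemma 6 below, this probability is at least $1-4\eta$ if the window is full and contains at least $n/40$ noisy pixels.

Realize the sampler with independent uniform variables $U_v$, $v\in\mathbb Z^2$. Make $Y_v$ noisy exactly when $U_v$ is at most its conditional probability of being noisy, and use additional randomness for the rest of its value. Tile the plane by square blocks of side $\ell=\lfloor w/3\rfloor$. Call a block

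- *open* if at least a fraction $1-5\eta$ of its variables satisfy $U_v\le1-4\eta$;
- a *seed* if all its variables satisfy $U_v\le\eta/2$;
- *spoiled* if at least a fraction $1-5\eta$ of its output pixels are noisy.

Consider blocks whose pixels all have full windows. A seed is open and spoiled. An open block is spoiled whenever the block above it, or the one above and to its left, is spoiled. Indeed, that earlier block lies in the window of each pixel of the open block, and it contains at least $\ell^2/2\ge n/40$ noisy pixels.

Blocks are open independently, with probability tending to one. In planar oriented site percolation, the probability that a given site starts an infinite open path tends to one as the density tends to one (see Durrett, 1984). So, with probability $1-o(1)$, a given block starts an open path of $\lceil N^{\varepsilon/2}\rceil$ blocks, with steps up or up-left.

Choose this path as a function of the set of open blocks. Given that set, the blocks on the path are seeds independently, each with probability at least
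$$(\eta/2)^{\ell^2}\ge\eta^{2n}=e^{-(100/K+o(1))L}\ge N^{-\varepsilon/4}.$$
The path therefore contains a seed with probability $1-o(1)$.

If $m\ge N^\varepsilon$, then for all but an $o(1)$ fraction of starting blocks, every such path stays among the sites with full windows. Each of these blocks is thus spoiled with probability $1-o(1)$. The expected noisy fraction is at least $1-5\eta-o(1)\ge1-\varepsilon$. ∎

### B.1 Noisy Contexts Produce Noise

**Lemma 6.** *On the event (4), suppose that $W_w\subset F$ and that $x_{W_w}$ has $g\ge n/40$ noisy pixels. Then the next pixel is noisy with probability at least $1-4\eta$.*

*Proof.* **Step 1: the radius.** We claim that
$$Kg/2\le r\le K(g-n/500).\tag{6}$$
If $r<Kg/2$, then $\Delta\le r$ requires matching at least half of the $g$ nonzero $G$-values. The $G$-values of $y$ are independent, so this has probability at most
$$2^gQ^{-g/2}\le Q^{-n/120}=e^{-(5/3+o(1))L}.$$
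This contradicts (4).

For the upper bound, let $i=\lfloor n/400\rfloor$. Consider the event that $y$ matches all the zero $G$-values in the window and $i$ specified nonzero ones. Its probability is at least
$$\eta^nQ^{-i}\ge Q^{-n/300}=e^{-(2/3+o(1))L}>2e^{-L}.$$
On this event $\Delta\le K(g-i)+2n$. By (4), $r\le K(g-i)+2n$, which gives (6) for large $K$.

**Step 2: tilting.** For $z\in[\eta^{-2},\eta^{-6}]$, let $P_z$ be the probability measure with density proportional to $z^{-\Delta}$ with respect to $\mu$. The pairs $(J_{v+u_0},G_v)$ remain independent under $P_z$.

Within one pair, the term $d$ changes the weights by a factor of at most $\eta^{-12}$. Hence the odds of matching a nonzero $G$-value are within a factor $C_\eta$ of $z^K/Q$. The odds of matching a zero $G$-value are at least $z^K/C_\eta$. Here $C_\eta$ does not depend on $K$. For large $K$, it follows that
$$\mathbb E_{z=\eta^{-2}}\Delta\ge Kg(1-C_\eta\eta^{2K})>K(g-n/500),$$
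$$\mathbb E_{z=\eta^{-6}}\Delta\le2n+KnC_\eta\eta^{2K}<Kg/2.$$
By (6) and continuity, some $z$ in this interval satisfies $\mathbb E_z\Delta=r$. Fix it.

**Step 3: conditioning on the ball.** Let $j_0$ be the $J$-component of $x_{u_0}$, and put $\Delta'=\Delta-d(j_0,J_{u_0})$. Since $0\notin W_w$, the variable $\Delta'$ is independent of $(J_{u_0},G_0)$.

Under $P_z$, the variable $\Delta'$ is a sum of $O(n)$ independent bounded integer variables, and its mean is within $2$ of the integer $r$. At least $n-w-1$ summands come from pairs that lie wholly in the window. Each of these gives mass at least $c$ to both $0$ and $1$. So the variance $s^2$ of $\Delta'$ is of order $n$, and its characteristic function is at most $e^{-cnt^2}$ in modulus on $[-\pi,\pi]$.

Fourier inversion, Lyapunov's central limit theorem and dominated convergence now give
$$s\sqrt{2\pi}\,P_z(\Delta'=r-l)\to1\quad\text{for each fixed }l,$$
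and the left side is bounded uniformly in $l$. This holds along every sequence of contexts satisfying the hypothesis, and hence uniformly over them. Since
$$\mu(\Delta'\le r-i)=\mathbb E_\mu[z^{-\Delta'}]\sum_{l\ge i}z^{r-l}P_z(\Delta'=r-l),$$
we obtain $\mu(\Delta'\le r-i)/\mu(\Delta'\le r)=z^{-i}+o(1)$ for $i=1,2$. Thus, given $\Delta\le r$, the law of $J_{u_0}$ is within $o(1)$ of the law with weights
$$\mu(J=j)\,z^{-d(j_0,j)}.$$

**Step 4: the hub dominates.** If $j_0\ne0$, the hub has weight $\eta/z$. The value $j_0$ has weight at most $\eta^8\le\eta^2/z$. The other values have total weight at most $z^{-2}\le\eta^2/z$. If $j_0=0$, the hub has weight $\eta$, and the other values have total weight at most $1/z\le\eta^2$.

In both cases $\mu(J_{u_0}=0\mid\Delta\le r)\ge1-2\eta-o(1)$. By (4), the next pixel is noisy with probability at least $(1-2\eta)(1-\eta)-o(1)\ge1-4\eta$. ∎

## Appendix C. Proof of Theorem 3

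*Proof.* Apply Lemma 3 with $w=\lfloor\log N\rfloor$ to all events that fix the values on a subset of $W_w\cup\{0\}$. Then $\Gamma=o(\lambda^2)$. We claim that, on the resulting event, all contexts and all $S,S'\subset F\cap W_w$ satisfy
$$\|\hat p_S-\mu(\cdot\mid x_S)\|\le e(S),\qquad e(S\cup S')\le4\kappa^{-|S'|/2}e(S).\tag{7}$$

The first bound is trivial if $n(S)\le\lambda^2$, and otherwise follows from (3). For the second, Lemma 3 shows that $e(S)$ is within a factor of two of $\min\{1,\lambda/\sqrt{N\mu(x_S)}\}$. It remains to note that $\mu(x_{S\cup S'})\ge\kappa^{|S'|}\mu(x_S)$.

Fix a site and a context, and let $p=\mu(\cdot\mid x_F)$. Define
$$\beta(S)=\max_{S\subset U\subset F}\|\mu(\cdot\mid x_U)-p\|,\qquad \Psi(t)=\min_{S\in\mathcal S}\big\{\beta(S)+\kappa^{-|S|/2}t\big\}.$$
By (7) and the triangle inequality, $\operatorname{score}(S)\le2e(S)+2\beta(S)$. Since $e(\emptyset)=\lambda/\sqrt N$, the second bound in (7) gives
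$$\hat t:=\operatorname{score}(\hat S)\le8\Psi(\lambda/\sqrt N).$$
Also $e(\hat S)\le\hat t$. Hence, for every $S\in\mathcal S$,
$$\begin{aligned}\|\hat p_{\hat S}-p\|&\le\|\hat p_{\hat S}-\hat p_{\hat S\cup S}\|+e(\hat S\cup S)+\beta(S)\\&\le\hat t+2e(\hat S\cup S)+\beta(S)\\&\le9\kappa^{-|S|/2}\hat t+\beta(S).\end{aligned}$$
Minimizing over $S$ yields
$$\|\hat p_{\hat S}-p\|\le9\Psi\big(8\Psi(\lambda/\sqrt N)\big).\tag{8}$$

The filled region is a rectangle together with a partial row. Its sites within distance $R$ of the complement lie in at most $4R+1$ rows and columns. Thus $|F_{g,R}|\le(4R+1)(2g+1)$. By Lemma 2, for some $C_1\ge1$,
$$\Psi(t)\le C\big(e^{-cg}+e^{C_1g}t\big)\qquad\text{for all integers }0\le g\le\log N.$$
For $N^{-1/2}\le t\le1$, take $g=\lfloor\log(1/t)/(2C_1)\rfloor$. This gives $t\le\Psi(t)\le Ct^\gamma$ for some $\gamma>0$. So (8) is at most $C(\lambda/\sqrt N)^{\gamma^2}$ at every site and context. Lemma 1 proves the first claim with $\alpha=\gamma^2/3$.

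Now let $\mu$ be a Markov mesh of order $w_0$. At all but at most $3w_0m$ sites, $W_{w_0}\subset F$. At these sites the candidate $F_{w_0,w_0}=W_{w_0}$ has $\beta=0$. Hence $\Psi(t)\le Ct$, and (8) is at most $C\lambda/\sqrt N$. Lemma 1, with $\delta_v=1$ at the remaining sites, proves the second claim. ∎

## Appendix D. Proof of Theorem 4

*Proof.* Use the field $\mu_q$ given by Lemma 5 with $c_1=1$.

(a) Let $B=\tau_{(w+1,-1)}$. This value is generated before the origin but lies outside $W_w$. Define $\theta$ by $\tanh\theta=0.1$. Under $\mu_q$, given $y_{W_w}$, the sequence
$$\sigma_{(0,0)},\ \sigma_{(1,0)},\ \dots,\ \sigma_{(w+1,0)},\ B$$
is an Ising chain with coupling $\theta$ and bounded external fields. In particular, it is a Markov chain.

Given its predecessor $s$, each term has mean $\tanh(\theta s+b)$ for some $|b|\le2\theta$ that does not depend on $s$. Indeed, its observed $\tau$-value contributes at most $\theta$ to $b$, and so does the rest of the chain. As a function of $s\in\{\pm1\}$, this mean is affine with slope at least an absolute constant $c>0$. The first term has effective field at most $3\theta$, so its variance is also at least $c$. Multiplying along the chain gives
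$$\operatorname{Cov}(\sigma_0,B\mid y_{W_w})\ge c^{w+3}.$$

Fix the exemplar. Let $\hat\sigma(x_{W_w})$ be the mean of the $\sigma$-component under the resampling law, and define
$$\phi(y)=\big(\sigma_0-\hat\sigma(y_{W_w})\big)\big(B-\mathbb E_{\mu_q}[B\mid y_{W_w}]\big).$$
Then $\mathbb E_{\mu_q}\phi\ge c^{w+3}$. In the output, every translate of $\phi$ that fits in $\Lambda_m$ has mean zero. This is because its second factor is determined by earlier pixels, given which its first factor has mean zero.

Finally, $|\phi|\le4$ and $\phi$ depends on $|W_w|+2$ pixels. Averaging over translates gives
$$\liminf_md_m\ge\frac{c^{w+3}}{8(|W_w|+2)}\ge e^{-Cw}.$$

(b) Work on the event (4), and let $a>0$ be a lower bound for the weights on $W_w$. If $D\ge\log N$, then $D\ge L$, and Lemma 5 gives $\sup_md_m\ge c$. Otherwise $2a^2w^2\le D<\log N$, and part (a) gives $\sup_md_m\ge\exp(-C\sqrt{\log N})$. ∎
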